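\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,enumerate,url,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Solving M-matrix complementarity problems and projecting onto isotone projection cones in nearly matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strictly convex quadratic programming over a simplicial cone in $\R^n$ reduces to the semi-smooth equation $(M-I)u^++u=v$, a form of the linear complementarity problem. We study the case in which $M$ or its inverse is a nonsingular M-matrix. It includes the projection onto isotone projection cones, discrete one-sided obstacle problems and discounted optimal stopping, and the classical pivoting methods solve it in $O(n^3)$ operations. For every $\varepsilon>0$ we give a deterministic algorithm that finds the exact solution with $O(n^{\omega+\varepsilon})$ real arithmetic operations and comparisons, where $\omega$ is the exponent of matrix multiplication. The bound depends on no condition number, and neither symmetry nor nondegeneracy is assumed. Its exponent is the best one known for a single linear system with an M-matrix, which is a special case of the problem. The algorithm carries out its pivots on small expander sketches of the equation.
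\end{abstract}

\section{Introduction}

This paper is about the cost of solving exactly the semi-smooth equation
\begin{equation}\label{eq:main}
(M-I)u^++u=v,\qquad u\in\R^n .
\end{equation}
Its aim is to show that, when $M$ or $M^{-1}$ is an M-matrix, this can be done almost as fast as multiplying two $n\times n$ matrices.

Barrios, Ferreira and N\'emeth \cite{BFN}, continuing \cite{FN}, reduced the minimization of a strictly convex quadratic function over a simplicial cone to \eqref{eq:main}, with $M$ the Gram matrix of the generators. They proved that the semi-smooth Newton method converges linearly if $\|M-I\|_2<1/2$. On random instances of this kind it needed about three linear systems in every dimension tested, and a similar independence of the dimension is reported in \cite{ENN}. This raises the question whether the cone constraint can be handled at about the price of a linear system on \emph{every} instance, and for cones that are far from an orthant. We answer it, up to a factor $n^\varepsilon$, for cones described by a sign condition instead of a norm condition. These include all isotone projection cones \cite{IN86,IN92,NN}, however badly conditioned.

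Equation \eqref{eq:main} with an M-matrix is one of the oldest tractable complementarity problems. Chandrasekaran's method \cite{Ch} solves it with at most $n$ pivots, hence in $O(n^3)$ operations, and every simple principal pivoting rule needs $O(n)$ pivots \cite{FFGL}. The projection method of N\'emeth and N\'emeth \cite{NN} and the semi-smooth Newton method \cite{HIK,BC,BMZ} use $O(n)$ linear systems. The Newton method may need that many; see Example~\ref{ex:newton} and \cite{PH}. Cubic bounds are also known for related classes of absolute value equations \cite{Ra,CX}. The pivots can be accelerated by the lazy update schemes for dynamic matrix inversion of \cite{Sa,BNS}. This gives $O(n^{2.53})$ operations, but as the whole right-hand side is recomputed after each pivot, these schemes would not go below $n^{5/2}$ even if the exponent $\omega$ of matrix multiplication were $2$. There are faster approximate methods, through linear programming \cite{CLS,LP26} or for symmetric matrices \cite{CPW,Vl}, but the accuracy from which they yield the exact solution depends on the data. The framework of Tardos \cite{Ta,DNV} removes the dependence on $v$, with a bound that is more than cubic and involves a condition number of $M$.

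We prove the bound $O(n^{\omega+\varepsilon})$ for every $\varepsilon>0$, with a deterministic algorithm and a constant that depends only on $\varepsilon$. It is known that $\omega<2.372$ \cite{Al}, and a recent preprint gives $\omega\le 9/4$ \cite{OA}. To our knowledge no such bound was available, even for symmetric M-matrices or with randomization. For $v\ge0$ the solution of \eqref{eq:main} is $M^{-1}v$, so a smaller exponent would also improve the best known bound for the exact solution of dense linear systems with M-matrices. We count exact operations on real numbers, and make no claim about bit complexity or rounding errors.

The difficulty is that each pivot depends on all earlier ones, possibly through cancellations of unlimited precision. We use three facts. First, elimination in a diagonally dominant matrix is nonexpansive in the $\ell_1$-norm, and so it can be performed on an expander sketch with an error that is independent of the conditioning. Second, the indices that matter next can be predicted from such a sketch, even if they lie at the end of a long chain of pivots. Third, a recursion built on these two facts recovers from the sketch a sparse vector whose residual is within a factor $4$ of the best residual of a vector with fewer than $k$ nonzero entries. From this vector $k$ signs of the solution can be certified.

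Several ingredients come from elsewhere. Fixing variables from approximate solutions is the idea of Tardos \cite{Ta}. Choosing pivots from an updated sketch is used in randomized QR factorization \cite{DG,MQHG}. Expander sketches and greedy refinement are standard in linear sparse recovery \cite{BGIKS,NT}, and our decoder is a variant of the expander argument of \cite{BMRV}. The picture of mass flowing into holes is that of the divisible sandpile \cite{LP}.

Section~\ref{sec:not} collects notation and two tools. Section~\ref{sec:qp} states the problems and the main theorem. Section~\ref{sec:eq} studies the equation, Section~\ref{sec:sk} introduces the sketches, and Section~\ref{sec:rec} contains the recovery procedure. In Section~\ref{sec:alg} we describe the exact method and count its operations.

\subsection{Notations and auxiliary results}\label{sec:not}

Vectors and matrices are indexed by finite sets. Inequalities, $|w|$, $w^+=\max\{w,0\}$ and $w^-=\max\{-w,0\}$ are meant componentwise. We write $e_i$ for the unit vectors and $\one$ for the vector of ones. The subvector $w_T$ is identified with its extension by zeros, and $I_T$ is the matrix of $w\mapsto w_T$. \emph{The symbol $\|\cdot\|$ denotes the $\ell_1$-norm and the induced matrix norm}, that is, the largest $\ell_1$-norm of a column.

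An \emph{operation} is an addition, subtraction, multiplication, division or comparison of real numbers, or an elementary operation on indices. For each $\nu>\omega$, products and inverses of $m\times m$ matrices can be computed in $O(m^\nu)$ operations \cite{BH}.

An \emph{M-matrix} is a nonsingular matrix with nonpositive off-diagonal entries and nonnegative inverse. We call a square matrix \emph{dominant} if its off-diagonal entries are nonpositive and its column sums are positive. The following facts are standard.

\begin{lemma}\label{le:dom}
Let $J\in\R^{V\times V}$ be dominant, $T\subseteq V$ and $U=V\setminus T$. Then $J_{TT}$ is dominant, and it has a nonnegative inverse with positive diagonal. The map
\[
P^J_Tw:=w_U-J_{UT}J_{TT}^{-1}w_T
\]
is nonnegative and has norm at most $1$. It is the only linear map $\R^V\to\R^U$ that is the identity on $\R^U$ and annihilates the columns of $J_{VT}$. The Schur complement $P^J_TJ_{VU}$ is dominant.
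\end{lemma}
\begin{proof}
Passing to $J_{TT}$ does not decrease the column sums. Hence $J_{TT}=(I-C)\diag(J_{jj})$ with $C\ge0$, $\|C\|<1$ and $J_{jj}>0$, and the Neumann series gives the first assertion. Multiplying $-\one^\top J_{UT}\le\one^\top J_{TT}$ by $J_{TT}^{-1}$ shows that the nonnegative matrix $G=-J_{UT}J_{TT}^{-1}$ has column sums at most $1$. Uniqueness holds because $\R^U$ and the columns of $J_{VT}$ span $\R^V$. Finally, $J_{UU}+GJ_{TU}$ has nonpositive off-diagonal entries, and its column sums are at least the corresponding ones of $J$.
\end{proof}

A bipartite multigraph in which all left vertices have degree $\Delta$ is a \emph{$(K,\gamma)$-expander} if every set $X$ of at most $K$ left vertices has a neighborhood $\Gamma(X)$ with $|\Gamma(X)|\ge(1-\gamma)\Delta|X|$. The \emph{matrix} of the graph has as its $(a,i)$ entry the number of edges between the left vertex $i$ and the right vertex $a$, divided by $\Delta$. This matrix has norm $1$.

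\begin{theorem}[Guruswami, Umans and Vadhan \cite{GUV}]\label{th:guv}
Fix $\alpha,\gamma\in(0,1)$. For all $2\le K\le N$ there is a $(K,\gamma)$-expander with $N$ left vertices, degree $\Delta=(\log N)^{O(1)}$ and at most $\Delta^2K^{1+\alpha}$ right vertices. It can be constructed deterministically in time $N(\log N)^{O(1)}$.
\end{theorem}

\section{Quadratic programming over simplicial cones with a sign condition}\label{sec:qp}

We consider the following two problems.

\begin{problem}[quadratic programming over a simplicial cone]\label{pb:qp}
Given a symmetric positive definite $Q\in\R^{n\times n}$, a nonsingular $A\in\R^{n\times n}$ and $b\in\R^n$, minimize $\frac12x^\top Qx+b^\top x$ over $x\in A\R^n_+$.
\end{problem}

\begin{problem}[semi-smooth equation]\label{pb:eq}
Given $M\in\R^{n\times n}$ and $v\in\R^n$, find $u$ such that $F(u):=Mu^+-u^-=v$.
\end{problem}

Problem~\ref{pb:eq} is equation \eqref{eq:main}. With $x=u^+$ it is the complementarity problem $x\ge0$, $Mx-v\ge0$, $x^\top(Mx-v)=0$. It has exactly one solution if all principal minors of $M$ are positive, in particular if $M$ or $M^{-1}$ is an M-matrix \cite{CPS}. If $u$ solves it for $M=A^\top QA$ and $v=-A^\top b$, then $Au^+$ solves Problem~\ref{pb:qp} \cite[Proposition 1]{BFN}.

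\begin{example}\label{ex:iso}
For $Q=I$ and $b=-z$, Problem~\ref{pb:qp} asks for the Euclidean projection of $z$ onto $A\R^n_+$. A pointed closed convex cone with nonempty interior is an \emph{isotone projection cone} if the projection onto it preserves the order that the cone defines. By \cite{IN86,IN92}, these are the cones whose polar is generated by $n$ linearly independent vectors with pairwise nonpositive scalar products. Equivalently, they are the cones $A\R^n_+$ for which $(A^\top A)^{-1}$ is an M-matrix.
\end{example}

\begin{example}\label{ex:newton}
Let $M$ be tridiagonal with entries $1$ on the diagonal and $-1/5$ next to it, and let $v=e_1$. Then $M$ is an M-matrix and $\|M-I\|_2<1/2$. Starting from $0$, the $k$-th Newton iterate of \cite{BFN} is positive exactly in the coordinates $1,\dots,k$, for $k\le n$. The solution is positive, so the method needs at least $n$ iterations.
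\end{example}

Our main result is the following.

\begin{theorem}\label{th:main}
For every $\varepsilon>0$ there is a deterministic algorithm that computes the exact solution of Problem~\ref{pb:eq} in $O(n^{\omega+\varepsilon})$ operations whenever $M$ or $M^{-1}$ is an M-matrix. The implied constant depends only on $\varepsilon$.

As a consequence, the same bound holds for Problem~\ref{pb:qp} whenever $A^\top QA$ or its inverse has no positive off-diagonal entry, and in particular for the projection onto any isotone projection cone $A\R^n_+$.
\end{theorem}

The proof is completed in Section~\ref{sec:alg}. A scaling of the rows, given there, makes an M-matrix dominant. In the rest of this section $M\in\R^{V\times V}$ is dominant, $V\subseteq\{1,\dots,n\}$, and $u^*$ is the solution of the problem $(M,v)$.

\subsection{The semi-smooth equation with a dominant matrix}\label{sec:eq}

One may think of $v^+$ as mass and of $v^-$ as the depths of holes. An index $j$ with $u_j>0$ passes its surplus on according to the $j$-th column of $M$, and $u_j^-$ is the unfilled part of its hole.

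A \emph{slope matrix} is a matrix $J=M\Theta+I-\Theta$ with $\Theta$ diagonal and $0\le\Theta\le I$. Slope matrices are dominant. For all $u,z$ there is such a $\Theta$ with $u^+-z^+=\Theta(u-z)$, and then
\begin{equation}\label{eq:slope}
F(u)-F(z)=J(u-z).
\end{equation}
In particular, $F(z)\le F(u)$ implies $z\le u$. We write $P_T:=P_T^M$. For every slope matrix,
\begin{equation}\label{eq:maj}
0\le P^J_T\le P_T .
\end{equation}
Indeed, if $w\ge0$ and $a=J_{TT}^{-1}w_T$, then $a\ge0$ and $M_{TT}\Theta a\le w_T$. Hence $-J_{UT}a=-M_{UT}\Theta a\le-M_{UT}M_{TT}^{-1}w_T$, where $U=V\setminus T$.

The \emph{residual} of $u$ is $r(u):=v-F(u)$. For $T\subseteq V$ let $u[T]$ be the solution of the restricted problem $(M_{TT},v_T)$, extended by zeros, and put
\[
r[T]:=r(u[T]),\qquad \rho(T):=\|r[T]\|,\qquad \tau_k:=\min_{|S|<k}\rho(S).
\]
Note that $r[T]$ vanishes on $T$.

\begin{lemma}\label{le:res}
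If $\supp u\subseteq T$, then
\begin{enumerate}[(i)]
\item $\rho(T)\le\|r(u)\|\le\rho(T)+2\|r(u)_T\|$;
\item $|r[T]|\le P_T|r(u)|$ and $r[T]^+\le P_T\,r(u)^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:slope}, $r(u)-r[T]$ is a combination of the columns of $J_{VT}$ for some slope matrix $J$. Therefore $r[T]=P^J_Tr(u)$. This vector has norm at most $\|r(u)\|$, and it differs from $r(u)_{V\setminus T}$ by at most $\|r(u)_T\|$ in norm. This proves (i), and (ii) follows from \eqref{eq:maj}.
\end{proof}

Thus $\rho(T)$ is the least residual norm of a vector supported in $T$, and it does not increase when $T$ grows. Likewise, $\tau_k$ is the least residual norm of a vector with fewer than $k$ nonzero entries.

When $M$ is badly conditioned, the size of $u_i^*$ says little about the stability of its sign. We use instead the \emph{margin} $\xi_i=\xi_i(v):=r[V\setminus\{i\}]_i$. It is the only number such that $F(z)=v-\xi_ie_i$ for some $z$ with $z_i=0$, and by Lemma~\ref{le:res}
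\begin{equation}\label{eq:margin}
|\xi_i|=\min\{\|v-F(z)\|:z_i=0\}.
\end{equation}

\begin{lemma}\label{le:mar}
The margins have the following properties.
\begin{enumerate}[(i)]
\item $\xi_i$ has the sign of $u^*_i$, and $\xi_i=u_i^*$ if $u_i^*\le0$.
\item For every $g\in\R^V$ there is $q\in[0,1]^V$ with $q_i=1$ such that $\xi_i(v)-\xi_i(g)=q^\top(v-g)$. In particular, $|\xi_i(v)-\xi_i(g)|\le\|v-g\|$.
\item If $i\notin T$, then $r[T]_i\le\xi_i$ and $|\xi_i|\le\rho(T)$. If $x\ge0$ and $|\xi_i|\le x$ for all $i\notin T$, then $\rho(T)\le n^2x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:slope}, $u^*_i=(J^{-1})_{ii}\,\xi_i$ for a slope matrix $J$. If $u_i^*\le0$, then $F(u^*-u_i^*e_i)=v-u_i^*e_i$.

(ii) We have $v-g-(\xi_i(v)-\xi_i(g))e_i=Jd$ with a slope matrix $J$ and $d_i=0$. Apply $q^\top:=P^J_{V\setminus\{i\}}$.

(iii) The inequality $|\xi_i|\le\rho(T)$ follows from \eqref{eq:margin}. Let $w=r[T]$ and $z=u[T]-\sum_{j\ne i}w_j^-e_j$. Then $\xi_i(F(z))=0$ and $v-F(z)=w_ie_i+\sum_{j\ne i}w_j^+e_j$, so (ii) gives
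\[
w_i\le\xi_i\le w_i+\sum_{j\ne i}w_j^+ .
\]
Under the last hypothesis this yields first $w_i\le x$, and then $w_i\ge-nx$, for all $i\notin T$.
\end{proof}

A \emph{signed set} is a set $D\subseteq V$ with a partition $D=D_+\cup D_-$. A vector \emph{agrees} with $D$ if it is nonnegative on $D_+$ and nonpositive on $D_-$. Let $J$ be the slope matrix with columns $e_i$ for $i\in D_-$ and $Me_i$ for all other $i$, and put $B_D:=J_{VD}$, $P_D:=P^J_D$ and $U=V\setminus D$. To \emph{pivot} on $D$ is to pass to the \emph{reduced problem}
\[
M':=P_DM_{VU},\qquad v':=P_Dv .
\]
The matrix $M'$ is dominant by Lemma~\ref{le:dom}. We mark the objects of the reduced problem with a prime. If $u$ agrees with $D$, then
\begin{equation}\label{eq:piv}
F(u)=F(u_U)+B_Du_D\qquad\text{and}\qquad P_DF(u)=F'(u_U).
\end{equation}
So if $u^*$ agrees with $D$, then $u^*_U$ solves the reduced problem.

A set without signs is read as $D=D_+$, in accordance with the notation $P_T$. For such sets $R\subseteq T$, the uniqueness in Lemma~\ref{le:dom} gives $P_T=P'_{T\setminus R}P_R$, where the prime refers to the pivot on $R$. It follows that, for $\mu\ge0$ and $S\subseteq V$,
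\begin{align}
(P_R\mu)_{V\setminus T}&\le P_T\mu,\label{eq:mon1}\\
\|(P_T\mu)_{S\setminus T}\|&\le\|(P_R\mu)_{S\setminus R}\|\qquad\text{if } T\setminus R\subseteq S.\label{eq:mon2}
\end{align}
The second inequality holds because $P'_{T\setminus R}$ moves only mass that lies in $S$.

\subsection{Sketches of the equation}\label{sec:sk}

Fix a number $\nu>\omega$ and an integer $h\ge1$. Implied constants may depend on $\nu$ and $h$, and $n$ is assumed to be large in terms of them. Put
\[
W=\lfloor n^{1/(h+8)}\rfloor,\qquad m_l=W^{l+4}\ \ (1\le l\le h),\qquad \eta=\frac1{8h+20},\qquad\gamma=\frac{\eta}{4^{h+2}} .
\]
Let $m_{h+1}=n$ and $\Delta_{h+1}=1$. For $l=h,\dots,1$, Theorem~\ref{th:guv} with $\alpha=1/(2h+6)$ provides a $(2\Delta_{l+1}W^{l+3},\gamma/h)$-expander with $m_{l+1}$ left vertices and, after adding isolated vertices, $m_l$ right vertices. Let $C_l$ be its matrix, and let $\Delta_l=(\log n)^{O(1)}$ be its degree times $\Delta_{l+1}$. Taking neighborhoods one graph at a time shows that
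\[
H_l:=C_lC_{l+1}\cdots C_h\in\R^{m_l\times n}
\]
is the matrix of a $(2W^{l+3},\gamma)$-expander of degree $\Delta_l$. We also write $H_l$ for its restriction to the columns in $V$.

A \emph{sketch of level $l$} of the problem $(M,v)$ is a triple $(\Psi,\Psi M,\Psi v)$ with $\Psi\in\R^{m_l\times V}$. Its \emph{error} is $\delta(\Psi):=\|\Psi-H_l\|+4\gamma$, and it is \emph{accurate} if $\delta(\Psi)\le\eta/4$. A procedure that receives a sketch has no other access to $M$ or $v$. It can, however, compute $\Psi r(u)$ for any $u$. At level $l$, a set is \emph{small} if it has at most $W^{l+3}$ elements, and a \emph{step} is a computation with $O(nm_l^{\nu-1})$ operations. Multiplying a sketch by an $m_l\times m_l$ matrix takes one step.

\begin{lemma}\label{le:dec}
Given an accurate sketch of level $l$, each of the following takes one step.
\begin{enumerate}[(i)]
\item For a small $T\subseteq V$, finding a matrix $K_T$ with $\|K_T\|\le1$ and $\|K_T\Psi-I_T\|\le\delta(\Psi)$.
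\item From $\Psi w$, finding a set $Y(w)\subseteq V$ with $|Y(w)|\le3W^l/\gamma$ such that $\|w_{S\setminus Y(w)}\|\le\eta\|w\|$ for every $S\subseteq V$ with $|S|\le W^l$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in the graph of $H_l$ and write $\Delta=\Delta_l$.

(i) We may assume $T\ne\emptyset$. Start with $X=T$. As long as some $j\notin X$ satisfies $|\Gamma(j)\setminus\Gamma(X)|<(1-2\gamma)\Delta$, add it to $X$. If $|X|$ reached $2|T|$, we would have $|\Gamma(X)|<(1-\gamma)\Del\!ta|X|$, against the expansion. So the process stops earlier.

By expansion, every nonempty $X'\subseteq X$ has at least $(1-2\gamma)\Delta|X'|$ neighbors that receive exactly one edge from $X'$. Some $i\in X'$ is therefore adjacent to a set $\Lambda_i$ of at least $(1-2\gamma)\Delta$ of them. Starting with $X'=X$, removing $i$ and repeating, we obtain pairwise disjoint sets $\Lambda_i\subseteq\Gamma(i)$ for all $i\in X$. All this takes $O(n\Delta|T|)=O(nm_l)$ operations.

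Each $j\in X$ sends at least $(1-2\gamma)\Delta$ edges into $\Lambda_j$, and each $j\notin X$ sends at least that many outside $\Gamma(X)$. Hence
\begin{equation}\label{eq:cross}
\text{every $j$ sends at most $2\gamma\Delta$ edges into }\textstyle\bigcup_{i\in T\setminus\{j\}}\Lambda_i .
\end{equation}
Let the rows of $K_T$ be the indicator vectors of the sets $\Lambda_i$, $i\in T$. Then $\|K_T\|\le1$ and $\|K_TH_l-I_T\|\le4\gamma$, which proves (i).

(ii) Put $k=W^l$ and $a=\Psi w$. Let $\Omega$ index the $k\Delta/\gamma$ largest entries of $|a|$, and let $Y=Y(w)$ consist of the $i\in V$ that send at least $\Delta/2$ edges into $\Omega$. A set $X\subseteq Y$ with $|X|=3k/\gamma$ would satisfy $|\Gamma(X)|\le|\Omega|+\Delta|X|/2=\frac56\Delta|X|$, which is impossible. This bounds $|Y|$.

Apply the construction in (i) to $T=S\setminus Y$, and let $K$ have as rows the indicator vectors of the sets $\Lambda_i\setminus\Omega$, $i\in T$. The entries $(KH_l)_{ii}$ are at least $1/2-2\gamma\ge1/3$. By \eqref{eq:cross}, the other entries of $KH_l$ sum to at most $2\gamma$ in each column. Moreover, $Ka$ involves at most $k\Delta$ entries of $a$, each of size at most $\|a\|/|\Omega|$. Thus $\|Ka\|\le\gamma\|a\|\le2\gamma\|w\|$, and
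\[
\tfrac13\|w_T\|\le\|KH_lw\|+2\gamma\|w\|\le\|Ka\|+(\|\Psi-H_l\|+2\gamma)\|w\|\le\delta(\Psi)\|w\| .
\]
Since $3\delta(\Psi)\le\eta$, the claim follows.
\end{proof}

The next lemma allows us to pivot inside a sketch. The pivot block may be arbitrarily close to singular, and this has no effect on the error.

\begin{lemma}\label{le:piv}
Let an accurate sketch of level $l$ and a small signed set $D$ be given, and put $B=B_D$ and $K=K_D$. Then $K\Psi B$ is nonsingular, and $\Pi:=I-B(K\Psi B)^{-1}K\Psi$ satisfies
\[
\|\Pi w\|\le2\|P_Dw\|\qquad\text{for all }w\in\R^V .
\]
In one step we can compute a sketch of level $l$ of the reduced problem, with error at most $4\delta(\Psi)$.
\end{lemma}
\begin{proof}
Let $\delta=\delta(\Psi)$, $U=V\setminus D$, $E=K\Psi-I_D$ and $Z=B(I_DB)^{-1}$. Then $I_DZ=I$, and $\|Z\|\le2$ by Lemma~\ref{le:dom}. Hence $K\Psi Z=I+EZ$ has an inverse of norm at most $1/(1-2\delta)$. So $K\Psi B$ is nonsingular and $\Pi=I-Z(I+EZ)^{-1}K\Psi$. For $w\in\R^U$ we have $K\Psi w=Ew$, and therefore
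\[
\|\Pi w-w\|\le\frac{2\delta}{1-2\delta}\|w\| .
\]
As $\Pi B=0$, we also have $\Pi=\Pi P_D$. This proves the stated inequality.

Let $\Psi'$ be the restriction of $\Psi\Pi$ to $\R^U$. Its error is at most $\delta+(1+\delta)\,2\delta/(1-2\delta)\le4\delta$. Furthermore,
\[
\Psi'P_D=\Psi\Pi=G\Psi,\qquad G:=I-\Psi B(K\Psi B)^{-1}K .
\]
The columns of $\Psi B$ are columns of the given sketch, so $G$ can be computed from it. The new sketch is $(\Psi',\Psi'M',\Psi'v')=(G\Psi I_U^\top,\,G\Psi M_{VU},\,G\Psi v)$.
\end{proof}

Call a sketch of level $l$ \emph{admissible} if its error is at most $4^{h-l+1}\gamma$. The sketch $(H_h,H_hM,H_hv)$ is admissible. An admissible sketch is accurate, and it remains accurate after one application of Lemma~\ref{le:piv}. If $l\ge2$, multiplying the result by $C_{l-1}$ does not increase the error, and so gives an admissible sketch of level $l-1$ of the reduced problem. We call this operation \emph{descending along $D$}. Procedures of level $0$ will need no sketch.

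A sketch also provides an explicit model of a restricted problem. Write $F_T$ for the map $F$ of the matrix $M_{TT}$, and $F_N$ for that of a matrix $N$.

\begin{lemma}\label{le:mod}
Given an accurate sketch and a small set $T$, we can compute in one step a matrix $L\in\R^{T\times V}$, the products $LM$ and $Lv$, and a dominant matrix $N\in\R^{T\times T}$ with the following properties. We have $\|L\|\le1$ and $\|L-I_T\|\le\eta$, and for all $u,z\in\R^T$
\begin{equation}\label{eq:mod}
\|F_N(u)-F_N(z)-(F_T(u)-F_T(z))\|\le\eta\|F_T(u)-F_T(z)\| .
\end{equation}
\end{lemma}
\begin{proof}
Let $U=V\setminus T$ and $L=(K_T\Psi I_T^\top)^{-1}K_T\Psi$. By Lemma~\ref{le:dec}(i), $Lw=w_T+Ew_U$ with $\|E\|\le\delta(\Psi)/(1-\delta(\Psi))\le\eta$.

Obtain $N$ from $LM_{VT}=M_{TT}+EM_{UT}$ by replacing the positive off-diagonal entries with zeros. This moves no entry away from the corresponding entry of $M_{TT}$. Let $c_j$ be the $j$-th column sum of $M_{TT}$. Since $c_j>\|M_{UT}e_j\|$, we get $\|(N-M_{TT})e_j\|\le\eta c_j$. Hence $N$ is dominant, and the left side of \eqref{eq:mod} is at most $\eta\sum_jc_j|u_j^+-z_j^+|$.

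Now write $F_T(u)-F_T(z)=Jd$ as in \eqref{eq:slope}, with $d=u-z$. The triangle inequality gives
\[
\|Jd\|\ge\sum_j(\one^\top J)_j|d_j|\ge\sum_jc_j\Theta_{jj}|d_j|=\sum_jc_j|u_j^+-z_j^+| ,
\]
and \eqref{eq:mod} follows.
\end{proof}

A problem with such a matrix $N$ is called a \emph{model problem}. Model problems will be solved exactly by recursive calls of the final algorithm, and their cost is counted separately.

\subsection{Recovering a sparse approximate solution}\label{sec:rec}

We first predict where a mass $\mu\ge0$ can flow. Suppose that it may move only within an unknown set $S$ of fewer than $W^l$ indices. We look for a set $T$ such that, whatever $S$ is, little of the mass reaches $S\setminus T$.

\medskip\noindent{\bf Procedure {\sc Explore}$_l(\mu,T_0)$.} If $l=0$, return $T_0$. Otherwise the input includes an admissible sketch of level $l$ of $(M,\mu)$. Set $T=T_0$, perform the following pass $W$ times, and return $T$.
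\begin{enumerate}
\item Descend along $T$ from the input sketch. Add to $T$ the output of {\sc Explore}$_{l-1}(P_T\mu,\emptyset)$ for the reduced matrix.
\item Pivot the input sketch on the new $T$. Add to $T$ the set $Y(P_T\mu)$ of Lemma~\ref{le:dec}(ii).
\end{enumerate}

\begin{lemma}\label{le:exp}
Let $\mu\ge0$ and $|T_0|\le W^{l+3}/2$. The procedure adds $O(W^{l+1})$ indices to $T_0$ and, for $l\ge1$, costs $O(W)$ steps of level $l$. For every $S\subseteq V$ with $|S|<W^l$, its output satisfies
\[
\|(P_{T_0\cup(S\cap T)}\,\mu)_{S\setminus T}\|\le l\eta\|\mu\| .
\]
\end{lemma}
\begin{proof}
We use induction on $l$. For $l=0$ the set $S$ is empty. Let $l\ge1$. Each pass adds $O(W^l)$ indices, so $T$ stays small. The bound on the cost follows because $Wm_{l-1}^{\nu-1}\le m_l^{\nu-1}$.

Since $|S|<W^l$, some pass adds fewer than $W^{l-1}$ elements of $S$. Let $T_1\subseteq T_2\subseteq T_3$ be the values of $T$ before, in the middle of, and after this pass. Put
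\[
S'=S\cap(T_3\setminus T_1),\qquad R=T_1\cup(S\cap T_2)=T_1\cup(S'\cap T_2).
\]
By \eqref{eq:mon2} and then \eqref{eq:mon1},
\[
\|(P_{T_0\cup(S\cap T)}\mu)_{S\setminus T}\|\le\|(P_{T_0\cup(S\cap T_2)}\mu)_{S\setminus T_2}\|\le\|(P_R\mu)_{S'\setminus T_2}\|+\|(P_R\mu)_{S\setminus T_3}\| .
\]
The recursive call of this pass received $P_{T_1}\mu$ and returned $T_2\setminus T_1$. The induction hypothesis, applied to this call and to $S'$, bounds the first term by $(l-1)\eta\|\mu\|$. By \eqref{eq:mon1} the second term is at most $\|(P_{T_2}\mu)_{S\setminus T_3}\|$, which is at most $\eta\|\mu\|$ by Lemma~\ref{le:dec}(ii).
\end{proof}

The next lemma estimates the norm of a residual and halves it, both up to the best sparse residual.

\begin{lemma}\label{le:ref}
Let an admissible sketch of level $l$ and a vector $u$ with $|\supp u|\le W^{l+3}/4$ be given, and put $\tau=\tau_{W^l}$.
\begin{enumerate}[(i)]
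\item We have $\frac12\|\Psi r(u)\|\le\|r(u)\|\le3\|\Psi r(u)\|+2\tau$.
\item With $O(W)$ steps and one model problem we can compute a vector $\hat u$, the \emph{refinement} of $u$, such that $|\supp\hat u|\le|\supp u|+O(W^{l+1})$ and
\[
\|r(\hat u)\|\le\tfrac12\|r(u)\|+\tau .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $r=r(u)$ and fix $S$ with $|S|<W^l$ and $\rho(S)=\tau$.

(i) The first inequality holds because $\|\Psi\|\le2$. For the small set $X=S\cup\supp u$, Lemmas~\ref{le:res}(i) and \ref{le:dec}(i) give $\|r\|\le\tau+2\|r_X\|\le\tau+2\|\Psi r\|+2\eta\|r\|$. This implies the second.

(ii) Compute
\[
T_0=\supp u\cup Y(r),\qquad\mu=|K_{T_0}\Psi r|,\qquad T=\text{\sc Explore}_l(\mu,T_0).
\]
Take $L$ and $N$ for this $T$ from Lemma~\ref{le:mod}, and let $\hat u\in\R^T$ solve the model problem
\[
F_N(\hat u)=F_N(u)+Lr .
\]

We first bound $\rho(T)$. Put $R=T_0\cup(S\cap T)$. By Lemma~\ref{le:res}(ii), $|r[R]|\le P_R|r|$. The entries of $P_R|r|$ in $S\setminus T$ depend only on the entries of $r$ in $T_0\cup S$. By Lemma~\ref{le:dec}, the vector $|r_{T_0\cup S}|$ differs from $\mu$ by at most $2\eta\|r\|$ in norm, and $\|\mu\|\le2\|r\|$. So Lemma~\ref{le:exp} gives
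\[
\|r[R]_{S\setminus T}\|\le(2l+2)\eta\|r\| .
\]
Apply Lemma~\ref{le:res}(i) to $u[R]$ and the set $R\cup S$. Since $\rho(R\cup S)\le\tau$, we obtain
\[
\rho(T)\le\|r[R]\|\le\tau+(4l+4)\eta\|r\| .
\]

Next let $d=F_T(\hat u)-F_T(u)$. By \eqref{eq:mod}, $\|d-Lr\|\le\eta\|d\|$, and so $\|d\|\le2\|r\|$. Hence $\|r(\hat u)_T\|=\|r_T-d\|\le3\eta\|r\|$. A last use of Lemma~\ref{le:res}(i) yields
\[
\|r(\hat u)\|\le\rho(T)+6\eta\|r\|\le\tau+(4h+10)\eta\|r\|=\tau+\tfrac12\|r\| ,
\]
as claimed.
\end{proof}

Refinement alone is too slow, because the ratio $\|v\|/\tau$ is not bounded in terms of $n$. To skip scales we pivot on the indices with large margins. They can be read from a model.

\begin{lemma}\label{le:sig}
Let an accurate sketch, a vector $u$ with small support and a number $\theta\ge0$ be given, and put $g=F(u)$. With one step and one model problem we can find a signed set $D\subseteq\supp u$ with which $u$ agrees and such that
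\[
\{i:|\xi_i(g)|>2n\theta\}\subseteq D\subseteq\{i:|\xi_i(g)|>\theta/2\} .
\]
\end{lemma}
\begin{proof}
Take $N$ for $T=\supp u$, solve $F_N(y)=F_N(u)-\theta\one$, and put
\[
D_+=\{i\in T:y_i>0\},\qquad D_-=\{i\in T:u_i<-\theta\}.
\]
Since $y\le u$, we have $u_i>0$ on $D_+$. If $u_i\le0$, then $\xi_i(g)=u_i$, and the assertion about $i$ is clear.

Let $u_i>0$, so that $\xi_i(g)>0$. The vector $z$ with $F(z)=g-\xi_i(g)e_i$ satisfies $z_i=0$ and $z\le u$. Thus $z\le0$ outside $T$, and $F(z)_T=F_T(z_T)$. It follows that $\xi_i(g)$ is also the margin of $i$ in the problem $(M_{TT},F_T(u))$. By \eqref{eq:margin} and \eqref{eq:mod}, the margin $\zeta_i$ of $i$ in $(N,F_N(u))$, which is positive, lies between $\xi_i(g)/2$ and $2\xi_i(g)$.

By Lemma~\ref{le:mar}(ii), subtracting $\theta\one$ lowers $\zeta_i$ by an amount between $\theta$ and $n\theta$. So $y_i>0$ implies $\zeta_i>\theta$, and $\zeta_i>n\theta$ implies $y_i>0$.
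\end{proof}

Put $p=\lceil\log_2(19200\,n^3)\rceil$.

\medskip\noindent{\bf Procedure {\sc Recover}$_l$.} If $l=0$, return $0$. Otherwise the input is an admissible sketch of level $l$ of $(M,v)$. Set $u=0$, perform the following pass $W$ times, and return $u$.
\begin{enumerate}
\item Compute $D$ by Lemma~\ref{le:sig} with $\theta=24\|\Psi r(u)\|$.
\item Descend along $D$ from the input sketch, and let $u'\in\R^{V\setminus D}$ be the output of {\sc Recover}$_{l-1}$ for the reduced problem.
\item Put $c=(K_D\Psi B_D)^{-1}K_D\Psi r(u')\in\R^D$ and $\bar u=u'+c$.
\item Of $u$ and $\bar u$, take the one with the smaller value of $\|\Psi r(\cdot)\|$. Refine it $p$ times and call the result $u$.
\end{enumerate}
The signs of $D$ may differ from those of $u^*$. The procedure is well defined nevertheless, since Lemmas~\ref{le:dom} and \ref{le:piv} do not require them to be right.

\begin{proposition}\label{pr:rec}
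The output $u$ of {\sc Recover}$_l$ has $O(W^{l+2}\log n)$ nonzero entries and satisfies
\[
\|r(u)\|\le4\tau_{W^l}.
\]
For $l\ge1$ the procedure costs $O(W^2\log n)$ steps of level $l$, apart from its model problems. Each of these has dimension at most $W^{l+3}$, and the sum of their dimensions is $O(W^{l+4}\log n)$.
\end{proposition}
\begin{proof}
We use induction on $l$. For $l=0$ we have $\|r(0)\|=\tau_1$. Let $l\ge1$.

A pass enlarges the support by $O(W^{l+1}\log n)$ indices. So all supports have at most $W^{l+3}/4$ elements, and the preceding lemmas apply. A pass consists of one recursive call, $O(W\log n)$ steps of level $l$ and at most $p+1$ model problems. This gives the assertions on the cost.

Put $k=W^{l-1}$ and $\tau=\tau_{W^l}$. Arrange the indices in an order of nonincreasing $|\xi_i|$. Let $x_t$ be the value of $|\xi_i|$ in position $tk$, with $x_0=\infty$ and $x_t=0$ if $tk>|V|$. We claim that after $t$ passes
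\begin{equation}\label{eq:inv}
\|r(u)\|\le\max\Big\{4\tau,\ \frac{x_t}{100n}\Big\} .
\end{equation}
This suffices. Indeed, if $|V|\ge W^l$, a set of fewer than $W^l$ indices misses one of the first $W^l$ indices, and so $x_W\le\tau$ by Lemma~\ref{le:mar}(iii). Otherwise $x_W=0$.

The claim is trivial for $t=0$. Consider pass $t\ge1$, let $u$ be the vector at its start, and put
\[
a=\|r(u)\|,\qquad\lambda=\min\{a,\|r(\bar u)\|\}.
\]
By Lemma~\ref{le:ref}(i), the vector selected in item 4 has residual norm at most $6\lambda+2\tau$. By Lemma~\ref{le:ref}(ii), the residual norm after the pass is at most
\begin{equation}\label{eq:after}
2^{-p}(6\lambda+2\tau)+2\tau\le3\tau+\frac{\lambda}{3200\,n^3}.
\end{equation}
If $a\le4\tau$, this proves \eqref{eq:inv}.

Suppose that $a>4\tau$. Then $a\le x_{t-1}/(100n)$, and Lemma~\ref{le:ref}(i) gives $4a\le\theta\le48a$. The margins for $v$ and for $F(u)$ differ by at most $a$, so Lemma~\ref{le:sig} has two consequences. First, $D$ contains every $i$ with $|\xi_i|>97na$, and in particular the first $(t-1)k$ indices. Second, $\xi_i>a$ on $D_+$ and $\xi_i<-a$ on $D_-$. By Lemma~\ref{le:mar}(i) and (ii), the latter implies that
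\begin{equation}\label{eq:safe}
\text{the solution of $F(z)=v-w$ agrees with $D$ whenever $\|w\|\le a$.}
\end{equation}

Let $T=D\cup\{i:|\xi_i|>x_t\}$. Then $|T\setminus D|<k$, and $\rho(T)\le n^2x_t$ by Lemma~\ref{le:mar}(iii). We show that $\lambda\le8\rho(T)$. For this we may assume that $8\rho(T)<a$.

By \eqref{eq:safe}, $u[T]$ agrees with $D$. So by \eqref{eq:piv} the vector $u[T]_{T\setminus D}$ has the residual $P_Dr[T]$ in the reduced problem, and $\tau'_k\le\rho(T)$. The induction hypothesis now gives $\|P_Dr(u')\|=\|r'(u')\|\le4\rho(T)$. By Lemma~\ref{le:piv}, the vector
\[
w:=v-F(u')-B_Dc=\Pi r(u')
\]
has norm at most $8\rho(T)<a$. Hence the solution $z$ of $F(z)=v-w=F(u')+B_Dc$ agrees with $D$. Applying $P_D$ and using \eqref{eq:piv}, we find $F'(z_{V\setminus D})=F'(u')$, so $z_{V\setminus D}=u'$. Then $B_Dz_D=B_Dc$, so $z=\bar u$. Therefore $r(\bar u)=w$, and $\lambda\le8\rho(T)$.

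Thus $\lambda\le8n^2x_t$, and \eqref{eq:after} is at most $3\tau+x_t/(400n)$. This implies \eqref{eq:inv}.
\end{proof}

\section{The exact method and its computational cost}\label{sec:alg}

The method works on an explicitly given dominant problem. It proceeds in stages, and each stage determines at least $k:=W^h$ signs, or all that remain.

\medskip\noindent{\bf A stage.} Form the sketch $(H_h,H_hM,H_hv)$, and let $T$ be the support of the output of {\sc Recover}$_h$. Then repeat the following round.
\begin{enumerate}
\item Solve the restricted problem $(M_{TT},v_T)$ exactly. Put $z=u[T]+r[T]$ and $\sigma=\|r[T]^+\|$, and define
\[
D_+=\{i:z_i>0\},\qquad D_-=\{i:z_i\le-\sigma\}.
\]
\item If $|D|\ge k$ or $D=V$, pivot the problem on $D$ and end the stage.
\item Otherwise replace $T$ by {\sc Explore}$_h(r[T]^+,T)$.
\end{enumerate}

\begin{lemma}\label{le:stage}
In every round $u^*$ agrees with $D$. The stage ends after $O(\log n)$ rounds, and $|T|\le W^{h+3}/2$ throughout.
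\end{lemma}
\begin{proof}
The vector $y=u[T]-r[T]^-$ satisfies $F(y)=v-r[T]^+$. Hence $y\le u^*$, and $u^*_i>0$ for $i\in D_+\cap T$. For $i\in D_+\setminus T$, Lemma~\ref{le:mar}(iii) gives $\xi_i\ge r[T]_i>0$. For $i\notin D_+$ we have $\xi_i(F(y))=y_i=z_i$, and so $\xi_i\le z_i+\sigma$. Thus $\xi_i\le0$ on $D_-$, and the first assertion is proved.

Number the rounds $j=0,1,\dots$. As long as $j=O(\log n)$, Proposition~\ref{pr:rec} and Lemma~\ref{le:exp} give $|T|=O(W^{h+2}\log n)\le W^{h+3}/2$. Suppose that such a round $j$ does not end the stage. Since $D\ne V$, we have $\sigma>0$. Outside $D$ we have $-\sigma<y_i\le0$, so $r(y_D)=r[T]^++y_{V\setminus D}$. Since $|D|<k$, it follows that
\begin{equation}\label{eq:low}
\tau_k\le\|r(y_D)\|\le2n\sigma .
\end{equation}

If $j\ge1$, let $T_0$ be the set of the previous round, and put $S=D_+$ and $R=T_0\cup(S\cap T)$. As $u[T]\le0$ on $T\setminus R$, we have $u[R]=u[T]_R$ and $r[R]^+=r[T]^+$. The last vector is supported in $S\setminus T$, and $|S|<k$. By Lemma~\ref{le:res}(ii), applied to $u[T_0]$ and $R$, and by Lemma~\ref{le:exp},
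\[
\sigma\le\|(P_R\,r[T_0]^+)_{S\setminus T}\|\le h\eta\|r[T_0]^+\|\le\tfrac12\|r[T_0]^+\| .
\]

So $\sigma$ is at least halved in each of the rounds $1,\dots,j$. In round $0$ it is at most $\rho(T)\le4\tau_k$, by Proposition~\ref{pr:rec}. Together with \eqref{eq:low}, the value in round $j$ satisfies $0<\sigma\le2^{2-j}\tau_k\le2^{3-j}n\sigma$. Hence $2^j\le8n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose $\nu=\omega+\varepsilon/2$ and $h$ with $8/(h+8)\le\varepsilon/2$, and put $\beta=\omega+\varepsilon$.

Assume first that $M$ is dominant. If $n$ is below a constant depending on $\varepsilon$, try all sign patterns. Otherwise construct the expanders and perform stages until no index is left, keeping the parameters that belong to $n$. Solve all model problems and restricted problems recursively, with the parameters that belong to their own dimensions. Their matrices are dominant by Lemmas~\ref{le:dom} and \ref{le:mod}. By Lemma~\ref{le:stage} and \eqref{eq:piv}, the solution agrees with the union $D$ of the signed sets of all stages. Since $D$ contains every index, the solution is $B_D^{-1}v$.

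There are at most $n/W^h+1=O(W^8)$ stages. Apart from its recursive calls, a stage uses $O(W^2\log n)$ steps of level $h$, $O(\log n)$ evaluations of $F$, and a bounded number of matrix products and inversions. Since $m_h\le n/W^4$ and $\nu>2$, a step of level $h$ costs $O(n^\nu/W^4)$ operations. So a stage costs $O(n^\nu)$. All the work outside the recursive calls therefore takes $O(W^8n^\nu)$ operations, which is at most $Cn^\beta$ for a constant $C$. We take $C$ so large that this bound also covers the small dimensions.

Let $n_1,n_2,\dots$ be the dimensions of the recursive calls. By Proposition~\ref{pr:rec} and Lemma~\ref{le:stage}, each is at most $W^{h+3}$, and within one stage their sum is $O(W^{h+4}\log n)$. As $n^2\ge W^{2h+16}$, we get for large $n$
\[
\sum_jn_j^2=O(W^{2h+15}\log n)\le n^2/2,\qquad\text{and hence}\qquad\sum_jn_j^\beta\le n^\beta/2 .
\]
By induction on $n$, the total cost is at most $Cn^\beta+2C\sum_jn_j^\beta\le2Cn^\beta$.

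Now let $M$ be any M-matrix. The vector $d=(M^{-1})^\top\one$ is positive, and $\diag(d)M$ is dominant, with all column sums equal to $1$. If $y$ solves the problem $(\diag(d)M,\diag(d)v)$, then $y^+-\diag(d)^{-1}y^-$ solves $(M,v)$. If instead $M^{-1}$ is an M-matrix, we use that $u$ solves $(M,v)$ if and only if $-u$ solves $(M^{-1},-M^{-1}v)$. Both reductions take $O(n^\nu)$ operations.

Finally, a symmetric positive definite matrix without positive off-diagonal entries is an M-matrix \cite{CPS}. The second part of the theorem follows from this, the reduction of Problem~\ref{pb:qp} to Problem~\ref{pb:eq}, and Example~\ref{ex:iso}.
\end{proof}

The theorem also covers the piecewise linear systems of \cite{BC,BBFN} in the M-matrix case, and the optimal stopping of discounted or transient Markov chains.

\begin{corollary}
For every $\varepsilon>0$, each of the following equations in $x\in\R^n$ can be solved exactly and deterministically in $O(n^{\omega+\varepsilon})$ operations:
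\begin{enumerate}[(i)]
\item $x^++Gx=b$, where $G$ is an M-matrix;
\item $x=\max\{g,\,c+Px\}$, where $P\ge0$ has spectral radius less than $1$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The matrix $M=I-(I+G)^{-1}$ has nonpositive off-diagonal entries and the nonnegative inverse $I+G^{-1}$. With $u=-x$, the equation reads $Mu^+-u^-=-(I+G)^{-1}b$.

(ii) Solve Problem~\ref{pb:eq} for $M=I-P$ and $v=c+Pg-g$. Then $x=g+u^+$ satisfies $x-c-Px=u^-$, which gives the equation.
\end{proof}

\section{Conclusions}

For M-matrices and their inverses, the semi-smooth equation of \cite{BFN} can be solved exactly with the exponent of matrix multiplication, however badly the matrix is conditioned. In particular this holds for the projection onto every isotone projection cone. The last linear system of the method is a semi-smooth Newton system, and all the preceding work serves to find a sign pattern from which that one Newton step is exact.

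The constants are large, so the result concerns the complexity of the problem rather than a competitor to the Newton method in practice. We do not know whether the factor $n^\varepsilon$ can be replaced by a power of $\log n$, relative to the cost of one matrix product.

We also do not know whether the theorem extends to diagonally dominant matrices with off-diagonal entries of both signs, or to two-sided bounds on the variables. The proof does not carry over as it stands. For the $2\times2$ matrix with entries $1$ on the diagonal and $1-\delta$ off it, and for $v=\one$, both margins equal $\delta$ while $\rho(\emptyset)=2$. So Lemma~\ref{le:mar}(iii) fails for small $\delta>0$. In terms of the cone, the obstacle is a pair of nearly parallel generators.

\end{document}
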